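# Representing Edges with Mixtures of Separable Dictionaries: Sharp Exponents and the Role of Separation Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how sparsely a dictionary of low separation rank can represent tensor data containing a curved edge. For an edge along a $C^2$ hypersurface in $N$ variables, a polynomial-size dictionary of separation rank $r$ attains squared error $O((rs)^{-2/N}+s^{-2/(N-1)})$ with $s$ atoms. For $N\ge3$, a single Kronecker product therefore beats the wavelet rate $s^{-1/(N-1)}$. Smoother edges do not improve the exponent $2/N$, except for third-order data, where it rises from $2/3$ to $3/4$. Matching lower bounds are proved for the $s$-term error in every even order, and for the $\ell_1$-penalized dictionary learning loss in every order $N\ge3$. In odd orders, the sharp dependence on $r$ is proved under a condition that limits cancellation among the Kronecker terms.

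## I. Introduction

A Kronecker-structured (KS), or separable, dictionary for tensor data is a Kronecker product of one subdictionary per mode. Ghassemi et al. [1] study sums of $r$ such products, called low separation rank (LSR) dictionaries. They motivate the model by its representation power: in their Figure 1, atoms learned with $r=1$ are aligned with the axes, and oblique atoms appear as $r$ grows. Their theorems, however, assume that an LSR dictionary generates the data.

We ask for the theorem behind that figure. *How well can the best dictionary of separation rank $r$ represent an edge, and how large must $r$ be before the constraint costs nothing?*

Two benchmarks are classical for a $C^\beta$ edge in $N$ variables. Wavelets have separable atoms and give squared error of order $s^{-1/(N-1)}$ with $s$ terms. Unstructured dictionaries of polynomial size give $s^{-\beta/(N-1)}$ [5]. One might expect all separable dictionaries to share the wavelet rate. We show that this is true for $N=2$, and false for $N\ge3$ as soon as $\beta>1$.

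### A. Main Contributions

Let $\beta_N=3$ if $N=3$ and $\beta_N=2$ otherwise. For $\beta\ge1$, define
$$b=\min\{\beta,\beta_N\},\qquad \alpha=\frac{b}{b+N-2},\qquad \alpha_0=\frac{\beta}{N-1},$$
$$\gamma=\frac{2\alpha}{1+\alpha},\qquad \gamma_0=\min\Big\{1,\frac{2\alpha_0}{1+\alpha_0}\Big\}.$$

First, we construct a dictionary of separation rank at most $r$, with polynomially many atoms in $s$, that represents every $C^\beta$ edge with $s$ atoms and squared error
$$O\big((rs)^{-\alpha}+s^{-\alpha_0}\big)$$
(Theorem 1). Table I compares the exponents.

**Table I. Exponents of the squared $s$-term error**

| Order | Wavelets | KS, $\beta=2$ | KS, $\beta\ge3$ | Unstructured, $\beta=2$ |
|---|---|---|---|---|
| $N=2$ | $1$ | $1$ | $1$ | $2$ |
| $N=3$ | $1/2$ | $2/3$ | $3/4$ | $1$ |
| $N\ge4$ | $1/(N-1)$ | $2/N$ | $2/N$ | $2/(N-1)$ |

Second, we determine the best worst-case value of the loss minimized in [1], with penalty parameter $\lambda$. For $N\ge3$, $\beta\ge\beta_N$ and any fixed $r$, it is
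$$\Theta(\lambda^{6/7})\quad\text{if }N=3,\qquad\qquad \Theta(\lambda^{4/(N+2)})\quad\text{if }N\ge4.$$
One explicit quadric forces the lower bound, however many atoms are allowed. For general $\beta$ and $r$, the value over polynomial-size dictionaries is $(\lambda/\sqrt r)^{\gamma}+\lambda^{\gamma_0}$ up to logarithms, under the stability condition of Definition 1 (Theorems 1 and 2).

Third, for even $N$ and $\beta\ge2$, we show that the $s$-term bound is sharp jointly in $r$ and $s$, up to a logarithm in its second term (Theorem 3). This needs no stability condition and no bound on the coefficients.

### B. Relation to Prior Work

Separable dictionary learning was developed by Hawe et al. [2], and sums of Kronecker products were proposed by Dantas et al. [3]. The theory in [1], [4] concerns identifiability and sample complexity. Optimal rates for edges without a separability constraint go back to Donoho [6]. They are attained, up to logarithms, by curvelets [7], three-dimensional shearlets [8] and surflets [5], whose atoms are not separable. Approximation by sums of products has been studied for smoothness classes [9], and Ashtari et al. [10] discuss the rank of an oblique edge as a function of its width. We know of no earlier separable dictionary that improves on the wavelet exponent for curved edges, and of no earlier sharp tradeoff between $r$ and $s$ for $N\ge3$.

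Several of our tools are borrowed. The upper bound uses the low separation rank of a cosine of a sum [11], the parabolic scaling of wave atoms [12], and Maurey's sampling argument applied to a Fourier representation, as in Barron [13]. The exception at $N=3$ rests on the classical fact that a planar 3-web is flat to second order; see Christ [14, Sec. 3]. That fact assumes transversality, whereas Lemma 1 gives a version that stays uniform where transversality fails.

For the lower bounds, the case $N=3$ of Lemma 5 adapts Li's argument for trilinear oscillatory integrals [15], as presented by Xiao [16]. The bounds involving dictionary size follow the hypercube method of [6] and are included for completeness.

### C. Organization

Section II formulates the problem. Section III gives the upper bounds. Section IV gives the lower bounds and discusses their scope, and Section V concludes. All lemmas are proved in the Appendix.

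## II. Preliminaries and Problem Statement

**Notation and Definitions:** Let $\Omega=[0,1]^N$ and $t=(t',t_N)$. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for volume, and $\hat f(\xi)=\int f(u)e^{i\xi u}du$. Data and atoms are real-valued. Positive constants $c,C$ depend only on $N$ and $\beta$. We put
$$a=\frac{N-2}{2b},\qquad\text{so that}\qquad \alpha=\frac1{1+2a},\qquad\gamma=\frac1{1+a}.$$

A function is *rank-one* if it has the form $\bigotimes_nf_n=\prod_n f_n(t_n)$, and *additive* if it has the form $\sum_nf_n(t_n)$. Let $\mathcal U$ be the set of unit-norm rank-one functions. The spectral and nuclear norms are
$$\|w\|_{\rm sp}=\sup_{u\in\mathcal U}\langle w,u\rangle,\qquad \|z\|_*=\sup_{\|w\|_{\rm sp}\le1}\langle z,w\rangle .$$
By the bipolar theorem, the unit ball of $\|\cdot\|_*$ is the closed convex hull of $\mathcal U$.

**Edge Model:** We use the horizon model [5]. Let $k_\beta=\lceil\beta\rceil-1$. The class $\mathcal G_\beta$ consists of functions $g:[0,1]^{N-1}\to[1/4,3/4]$ whose derivatives of order at most $k_\beta$ are bounded by $1$, and whose derivatives of order $k_\beta$ are $(\beta-k_\beta)$-Hölder with constant $1$. The data are
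$$y_g(t)=\mathbf 1\{t_N\le g(t')\},\qquad t\in\Omega.$$
Finite tensors are treated in Section IV-D.

**LSR Dictionaries:** A dictionary $\mathbf D$ of separation rank at most $r$ has $p=\prod_np_n$ atoms
$$d_{\mathbf j}=\sum_{k=1}^r\bigotimes_{n=1}^N d^k_{n,j_n},\qquad \mathbf j\in[p_1]\times\dots\times[p_N],$$
where $d^k_{n,j}\in L^2[0,1]$. As in the algorithms of [1], atoms are normalized after the sum is formed. Thus $\bar d_{\mathbf j}=d_{\mathbf j}/\|d_{\mathbf j}\|$ and $\mathbf{Dx}=\sum x_{\mathbf j}\bar d_{\mathbf j}$, with zero atoms ignored. We measure performance by
$$e_s(y,\mathbf D)=\inf_{\|\mathbf x\|_0\le s}\|y-\mathbf{Dx}\|^2,\qquad f_y(\mathbf D)=\inf_{\mathbf x}\ \tfrac12\|y-\mathbf{Dx}\|^2+\lambda\|\mathbf x\|_1,$$
where $0<\lambda\le1/2$. The second quantity is the loss in [1].

**Definition 1.** Let $\nu(\mathbf D)=\sup_{\mathbf j}\|\bar d_{\mathbf j}\|_*$. A dictionary of separation rank at most $r$ is *stable* if $\nu(\mathbf D)\le\sqrt{2r}$.

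Stability plays a role similar to the bound that [1] places on individual Kronecker terms. It holds if the $r$ terms of each atom are orthogonal. In general,
$$1\le\nu(\mathbf D)\le r^{(N-1)/2}.\tag{1}$$
To see the upper bound, choose orthonormal bases for the spans of an atom's factors in the first $N-1$ modes. Expanding in these bases gives at most $r^{N-1}$ orthogonal rank-one terms. In particular, stability is automatic when $r=1$ or $N=2$.

## III. Upper Bounds for LSR Dictionaries

**Our Approach:** If $\Psi$ is additive, then $e^{i\tau\Psi}$ is rank-one. An edge of the form $\{\Psi=0\}$ therefore has a separable Fourier expansion, whatever its orientation. At accuracy $\epsilon$, a $C^2$ edge has this form on cubes of side $\epsilon^{1/2}$, because it is nearly flat there.

We may also multiply the equation of the edge by a nonvanishing function. This gives $N$ parameters with which to cancel $\binom N2$ mixed quadratic terms. For $N=3$ the counts agree, and the cubes can grow to side $\epsilon^{1/3}$.

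### A. Multiscale Decomposition

For integers $l\ge0$, put
$$\epsilon_l=2^{-l},\qquad \delta_l=2^{-\lceil l/\beta\rceil},\qquad h_l=2^{-\lceil l/b\rceil}.$$
Then $h_l^{\beta_N}\le\epsilon_l\le h_l\le\delta_l$. A *patch* of level $l$ is a dyadic cube $P\subset[0,1]^{N-1}$ of side $\delta_l$.

Given $g\in\mathcal G_\beta$, define $g_l$ on each patch as the Taylor polynomial of degree $k_\beta$ at the center, with coefficients rounded to multiples of $\epsilon_l$. Then $|g-g_l|\le C\epsilon_l$. Set also $g_{-1}=-2$ and $\epsilon_{-1}=2$.

Fix a smooth $H:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. On $\Omega$, define
$$y_l=H\big((g_l-t_N)/\epsilon_l\big),\qquad Z_{l,P}=(y_l-y_{l-1})\mathbf 1_{P\times[0,1]}.$$
Since $y_{-1}=0$, the sum telescopes, and
$$\Big\|y_g-\sum_{l=0}^J\sum_PZ_{l,P}\Big\|^2\le C\epsilon_J.\tag{2}$$
On $P\times[0,1]$ we have
$$Z_{l,P}=H(U)-H(U/2+\rho),\qquad U=\frac{g_l-t_N}{\epsilon_l},\quad \rho=\frac{g_{l-1}-g_l}{2\epsilon_l}.\tag{3}$$
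Here $\rho$ is a polynomial with $|\rho|\le C$ on $P$. Hence $Z_{l,P}$ vanishes unless $|t_N-g_l|\le C_1\epsilon_l$, for a constant $C_1$, and
$$\|Z_{l,P}\|^2\le C|P|\epsilon_l.\tag{4}$$

The first lemma supplies the local additive equations.

**Lemma 1.** *Let $N\ge3$, and let $Q$ be a cube of side $h_l$ inside a patch of level $l$. There are a partition of $Q$ into boxes $R$ and intervals $I_R$ such that:*

1. *$I_R$ contains the $C_1\epsilon_l$-neighborhood of $g_l(R)$.*
2. *$\sum_R(|R||I_R|)^{1/2}\le Ch_l^{N/2}$.*
3. *On $R\times I_R$ we have $m\cdot(g_l-t_N)=\Psi+E$. Here $m,\Psi,E$ are polynomials of degree at most $C$, $\Psi$ is additive, $1/2\le m\le3/2$, and $|E|\le C\epsilon_l$.*

**Lemma 2.** *For $N\ge3$, we have $\|Z_{l,P}\|_*\le C|P|\epsilon_l^{-a}$.*

### B. Construction of the Dictionary

The next lemma turns nuclear norm bounds into an LSR dictionary.

**Lemma 3.** *Let $\mathcal Z$ be a finite family in which each $Z$ is supported in a box $W_Z\subset\Omega$ and satisfies $\|Z\|_*\le\nu_Z$. Let $r$ and $L_Z$ be positive integers. There is a stable dictionary of separation rank at most $r$, with $p\le(2\sum_ZL_Z)^N$, that has the following property. For each $Z$, some $\mathbf{Dx}$ is supported in $W_Z$ and satisfies*
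$$\|\mathbf x\|_0\le2L_Z,\qquad \|Z-\mathbf{Dx}\|^2\le\frac{C\nu_Z^2}{rL_Z},\qquad \|\mathbf x\|_1\le C\Big(\|Z\|+\frac{\nu_Z}{\sqrt r}\Big).$$

**Theorem 1.** *Let $\beta\ge1$ and $r\ge1$.*

*(i) For $N\ge2$ and $s\ge1$, there is a stable dictionary of separation rank at most $r$, with $p\le(2s)^C$, such that*
$$\sup_{g\in\mathcal G_\beta}e_s(y_g,\mathbf D)\le C\big((rs)^{-\alpha}+s^{-\alpha_0}\big).$$

*(ii) For $N\ge3$, there is a stable dictionary of separation rank at most $r$, with $p\le\lambda^{-C}$, such that*
$$\sup_{g\in\mathcal G_\beta}f_{y_g}(\mathbf D)\le C\big((\lambda/\sqrt r)^{\gamma}+\lambda^{\gamma_0}\big).$$
*If $\beta=N-1$, the last term is multiplied by $\log(1/\lambda)$.*

*Proof.* Fix $J\ge0$ and write $\epsilon=\epsilon_J$. Suppose first that $N\ge3$, so that $a>0$.

The function $Z_{l,P}$ is determined by $l$, $P$ and two rounded polynomials. As $g$ ranges over $\mathcal G_\beta$, at most $(2/\epsilon)^C$ such functions occur with $l\le J$. Apply Lemma 3 to all of them, with the bound from Lemma 2 and with
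$$L_{Z_{l,P}}=\lceil |P|s_l\rceil,\qquad s_l=r^{-1}\epsilon^{-1-a}\epsilon_l^{-a}.$$
The dictionary does not depend on $g$, and $p\le(2/\epsilon)^C$.

For a given $g$, add the coefficient vectors of its pieces. Errors within one level have disjoint supports, so the squared error at level $l$ is at most
$$\sum_P\frac{C|P|^2\epsilon_l^{-2a}}{r|P|s_l}=C\epsilon(\epsilon/\epsilon_l)^a.$$
The square roots form a geometric series. Together with (2) and (4), this gives
$$\|y_g-\mathbf{Dx}\|^2\le C\epsilon,\qquad \|\mathbf x\|_0\le C\big(\epsilon^{-1/\alpha}/r+\epsilon^{-1/\alpha_0}\big),\tag{5}$$
$$\|\mathbf x\|_1\le C\Big(\epsilon^{-a}/\sqrt r+\sum_{l=0}^J\epsilon_l^{(1-1/\alpha_0)/2}\Big).\tag{6}$$

For $N=2$, we obtain (5) directly. Replace $g_J$ by its midpoint value on each of the $1/\epsilon$ dyadic intervals of length $\epsilon$. The region under this step function is a union of $1/\epsilon$ rectangles, and its indicator has squared distance at most $C\epsilon$ from $y_g$. Within each patch, group consecutive rectangles into bundles of at most $r$. This needs at most $1/(r\epsilon)+1/\delta_J$ bundles, and at most $(2/\epsilon)^C$ bundles occur over all $g$. Let $d^k_{n,i}$ be the $n$th factor of the indicator of the $k$th rectangle in bundle $i$, or zero if there is none. Each bundle is then an atom $d_{(i,i)}$.

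For (i), take the smallest $\epsilon=\epsilon_J$ for which the sparsity bound in (5) is at most $s$. Then $cs^{-\alpha_0}\le\epsilon\le C((rs)^{-\alpha}+s^{-\alpha_0})$. If no such $J$ exists, then $s\le C$ and $\mathbf x=0$ suffices.

For (ii), take $\epsilon$ within a factor of two of $\max\{(\lambda/\sqrt r)^\gamma,\lambda^{\gamma_0}\}$. The sum in (6) is at most $C\epsilon^{(1-1/\alpha_0)/2}$ if $\alpha_0<1$, and at most $C$ if $\alpha_0>1$. In both cases $\lambda\|\mathbf x\|_1\le C\epsilon$. If $\alpha_0=1$, the sum equals $J+1\le C\log(1/\lambda)$. ∎

## IV. Lower Bounds for LSR Dictionaries

### A. Test Functions

We seek functions that correlate with an edge but not with any atom. Throughout this section, data and atoms are extended by zero to $[0,1]^{N-1}\times\mathbb R$.

**Lemma 4.** *Suppose that $\langle y,w\rangle\ge c_2\epsilon$, $\|w\|^2\le C_2\epsilon$, and $|\langle\bar d_{\mathbf j},w\rangle|\le C_2\lambda$ for all $\mathbf j$. Then $f_y(\mathbf D)\ge c_3\epsilon$, where $c_3>0$ depends only on $c_2,C_2$.*

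**Smooth Edges:** Define a polynomial in $t'$ by
$$\Phi=\begin{cases}
t_{N-1}+\sum_{i=1}^{(N-2)/2}t_{2i-1}t_{2i},&N\text{ even},\\[2pt]
(1+t_1)^2+(1+t_1)t_2,&N=3,\\[2pt]
t_1(1+t_3)+t_2(1+t_4)+\sum_{i=2}^{(N-1)/2}t_{2i-1}t_{2i},&N\ge5\text{ odd}.
\end{cases}$$
Fix $\eta>0$ small enough that $g^*=1/2+\eta\Phi$ lies in $\mathcal G_\beta$. Write $y^*=y_{g^*}$ and $a_*=(N-2)/(2\beta_N)$.

**Lemma 5.** *For unit-norm $f_1,\dots,f_{N-1}\in L^2[0,1]$, let*
$$S(\tau)=\int_{[0,1]^{N-1}}e^{i\tau\Phi(t')}\prod_{n<N}f_n(t_n)\,dt'.$$
*Then $\int_K^{2K}|S(\tau)|^2d\tau\le CK^{-2a_*}$ for all $K\ge1$.*

Fix a real Schwartz function $\Theta$ with $\Theta(0)=1$ and with $\hat\Theta$ supported in $1\le|\tau|\le2$. Put
$$\psi=-\Theta',\qquad w_\epsilon(t)=\psi\big((g^*(t')-t_N)/\epsilon\big).$$
For even $N$, let $\|\cdot\|_{\rm op}$ be the operator norm of the unfolding that separates the odd-indexed variables from the even-indexed ones.

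**Lemma 6.** *There is a constant $\epsilon_*>0$ such that, for $0<\epsilon\le\epsilon_*$,*
$$\|w_\epsilon\|^2=\epsilon\|\psi\|^2,\qquad \langle y^*,w_\epsilon\rangle\ge\epsilon/2,\qquad \|w_\epsilon\|_{\rm sp}\le C\epsilon^{1+a_*}.$$
*For even $N$, we also have $\|w_\epsilon\|_{\rm op}\le C\epsilon^{1+a_*}$.*

**Rough Edges:** For an integer $M\ge2$, divide $[0,1]^{N-1}$ into cubes $Q_{\mathbf i}$ of side $1/M$, indexed by $\mathbf i\in\{0,\dots,M-1\}^{N-1}$. Fix a smooth $\varphi$ with compact support in $(0,1)^{N-1}$, with $0\le\varphi\le1$ and $c_\varphi=\int\varphi>0$. For signs $\sigma_{\mathbf i}=\pm1$, put
$$\epsilon=\eta M^{-\beta},\qquad g^\flat=\tfrac12+\eta\sum_{n<N}t_n,\qquad g^\sigma=g^\flat+\epsilon\sum_{\mathbf i}\sigma_{\mathbf i}\varphi(Mt'-\mathbf i).$$
If the constant $\eta$ is small enough, every $g^\sigma$ lies in $\mathcal G_\beta$. Denote the corresponding data by $y^\flat$ and $y^\sigma$, and define
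$$w^\sigma=\sum_{\mathbf i}\sigma_{\mathbf i}w_{\mathbf i},\qquad w_{\mathbf i}=\mathbf 1\{t'\in Q_{\mathbf i},\ |t_N-g^\flat(t')|\le\epsilon\}.$$
Since $w^\sigma$ equals $y^\sigma-y^\flat$ wherever the latter is nonzero,
$$\|w^\sigma\|^2=2\epsilon,\qquad \langle y^\sigma-y^\flat,w^\sigma\rangle=\|y^\sigma-y^\flat\|^2=c_\varphi\epsilon.\tag{7}$$

**Lemma 7.** *Each of the following bounds holds for some $\sigma$ that also satisfies $\langle y^\sigma,w^\sigma\rangle\ge c_\varphi\epsilon$.*

*(a) For a given finite set $\mathcal V$ in the unit ball of $L^2$,*
$$\max_{v\in\mathcal V}|\langle v,w^\sigma\rangle|^2\le C\epsilon M^{1-N}\log(2\,\#\mathcal V).$$

*(b) $\|w^\sigma\|_{\rm sp}\le C\epsilon M^{1-N/2}(\log M)^{(N+1)/2}$.*

### B. The Dictionary Learning Loss

**Theorem 2.** *Let $N\ge3$, let $\mathbf D$ have separation rank at most $r$, and put $\mu=\lambda/\nu(\mathbf D)$.*

*(i) If $\beta\ge\beta_N$, then $f_{y^*}(\mathbf D)\ge c\mu^\gamma$. If moreover $N$ is even, then $f_{y^*}(\mathbf D)\ge c(\lambda/\sqrt r)^\gamma$.*

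*(ii) If $1\le\beta<\beta_N$, then*
$$\sup_{g\in\mathcal G_\beta}f_{y_g}(\mathbf D)\ge c\Big(\frac{\mu}{\log^{(N+1)/2}(e/\mu)}\Big)^\gamma.$$

*(iii) For every $\beta\ge1$, we have $\sup_{g\in\mathcal G_\beta}f_{y_g}(\mathbf D)\ge c(\lambda/\sqrt{\log2p})^{\gamma_0}$.*

*Proof.* (i) Here $a_*=a$. Take $\epsilon=\epsilon_*\mu^\gamma$. Lemma 6 gives
$$|\langle\bar d_{\mathbf j},w_\epsilon\rangle|\le C\nu(\mathbf D)\epsilon^{1+a}\le C\lambda,$$
so Lemma 4 applies. For even $N$, the unfolding of $\bar d_{\mathbf j}$ has rank at most $r$, and hence trace norm at most $\sqrt r$. Thus $|\langle\bar d_{\mathbf j},w_\epsilon\rangle|\le\sqrt r\|w_\epsilon\|_{\rm op}$, and $\sqrt r$ may replace $\nu(\mathbf D)$.

(ii) Here $b=\beta$. Let $\mu'=\mu/\log^{(N+1)/2}(e/\mu)$, and take the least $M\ge2$ with $M^{-\beta}\le(\mu')^\gamma$. Then $\epsilon$ is comparable to $(\mu')^\gamma$, and $\log M\le C\log(e/\mu)$. Lemma 7(b) gives
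$$\|w^\sigma\|_{\rm sp}\le C\epsilon^{1+a}(\log M)^{(N+1)/2}\le C\mu,$$
and Lemma 4 applies to $y^\sigma$.

(iii) Apply Lemma 7(a) to the normalized atoms. Their squared correlations with $w^\sigma$ are at most $C\epsilon^{1+1/\alpha_0}\log 2p$. Choose $M$ so that $\epsilon$ is comparable to $(\lambda/\sqrt{\log 2p})^{2\alpha_0/(1+\alpha_0)}$, and apply Lemma 4. This settles $\alpha_0\le1$. For $\alpha_0>1$, apply Lemma 4 with $w=\lambda y_g$ and $\epsilon=\lambda$. ∎

### C. The $s$-Term Error

**Theorem 3.** *Let $N$ be even. Every dictionary of separation rank at most $r$ satisfies*
$$e_s(y^*,\mathbf D)\ge c(rs)^{-2/N}.$$
*For every $N\ge2$, every dictionary with $p$ atoms satisfies $\sup_{g\in\mathcal G_\beta}e_s(y_g,\mathbf D)\ge c(s\log2p)^{-\alpha_0}$.*

*Proof.* Consider the convolution in the last variable
$$(Tz)(t)=\int z(t',u)\,\epsilon^{-1}\psi'\big((u-t_N)/\epsilon\big)\,du.$$
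It has norm at most $\|\psi'\|_{L^1}$ and maps rank-one functions to rank-one functions. Direct integration gives $Ty^*=w_\epsilon-\psi(-t_N/\epsilon)$.

If $\|\mathbf x\|_0\le s$, it follows that $T(y^*-\mathbf{Dx})=w_\epsilon-z$, where $z$ is a sum of at most $rs+1$ rank-one functions. The Eckart–Young theorem for the unfolding and Lemma 6 give
$$C\|y^*-\mathbf{Dx}\|^2\ge\|w_\epsilon\|^2-(rs+1)\|w_\epsilon\|_{\rm op}^2\ge c\epsilon-Crs\,\epsilon^{1+N/2}.$$
Taking $\epsilon$ to be a small constant times $(rs)^{-2/N}$ proves the first claim.

For the second claim, consider the at most $p^s$ spaces $V$ spanned by $y^\flat$ and $s$ atoms, with repetition allowed. Take a $1/2$-net of each unit sphere, of size at most $5^{s+1}$, and apply Lemma 7(a) to the union. The orthogonal projections $\Pi_V$ then satisfy
$$\|\Pi_Vw^\sigma\|^2\le C\epsilon M^{1-N}s\log2p$$
for all $V$. By (7),
$$c_\varphi\epsilon\le\sqrt{c_\varphi\epsilon}\,\|\Pi_Vw^\sigma\|+\sqrt{2\epsilon}\,\operatorname{dist}(y^\sigma,V).$$
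Choose $M=\lceil(C's\log2p)^{1/(N-1)}\rceil$ with $C'$ large. The first term on the right is then at most $c_\varphi\epsilon/2$. Hence $\operatorname{dist}(y^\sigma,V)^2\ge cM^{-\beta}$ for all $V$. ∎

### D. Discussion

**Fixed separation rank.** Let $N\ge3$ and $\beta\ge\beta_N$, so that $\gamma<\gamma_0$. By (1) and Theorems 1(ii) and 2(i), the optimal worst-case loss is $\Theta(\lambda^\gamma)$ for each fixed $r$. This requires neither stability nor a limit on $p$.

**Rank needed to match unstructured dictionaries.** For $C^2$ edges, an unstructured dictionary reaches squared error $\epsilon$ with about $\epsilon^{-(N-1)/2}$ atoms. By (5), separation rank $r\approx\epsilon^{-1/2}$ achieves the same count in every order $N$. Theorem 3 shows that this rank is necessary for even $N$. Theorem 2 gives the same threshold, up to logarithms, for stable dictionaries to match an unstructured loss of size $\epsilon$ when $N\ge3$.

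**Bases and frames.** The exponent $\alpha$ also limits thresholding, in odd as well as even orders.

**Corollary 1.** *Let $N\ge3$. Consider a frame of unit-norm atoms, each a sum of at most $r$ rank-one functions. Suppose that every $y_g$, $g\in\mathcal G_\beta$, has an expansion whose $k$th largest coefficient is $O(k^{-(1+\alpha')/2})$ in magnitude, uniformly in $g$. Then $\alpha'\le\alpha$.*

*Proof.* Otherwise we may assume $\alpha<\alpha'<1$. Keeping the $s$ largest coefficients gives loss $O(s^{-\alpha'}+\lambda s^{(1-\alpha')/2})$. With $s=\lceil\lambda^{-2/(1+\alpha')}\rceil$, this is $O(\lambda^{2\alpha'/(1+\alpha')})$. The bounds in terms of $\mu$ in Theorem 2(i)–(ii) use only the nuclear norms of the atoms, so they apply to the frame. Together with (1), they give a contradiction as $\lambda\to0$. ∎

**Finite tensors.** Let $\Pi$ average over a grid with $m_0$ voxels per mode. Then $\|y_g-\Pi y_g\|^2\le C/m_0$. For a dictionary on the grid,
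$$\|y_g-\mathbf{Dx}\|^2=\|y_g-\Pi y_g\|^2+\|\Pi y_g-\mathbf{Dx}\|^2.$$
Our lower bounds therefore hold for the tensors $\Pi y_g$ after subtracting $C/m_0$. Conversely, $\Pi$ increases neither separation ranks nor norms. The error and loss bounds of Theorem 1 thus pass to the grid, although stability may be lost when $r>1$.

**Limitations.** We do not determine the unrestricted $s$-term error for odd $N$. Taking $g$ independent of one variable and averaging over that variable, Theorem 3 gives only $c(rs)^{-2/(N-1)}$. Our $s$-term bounds also fail to match for even $N\ge4$ and $1<\beta<2$. Finally, the construction is an existence result: it does not minimize the number of parameters or ensure the incoherence assumed in [1].

## V. Conclusion

We determined the exponent of the dictionary learning loss that LSR dictionaries can attain on edges, in every order $N\ge3$ and for every smoothness $\beta\ge1$. For $C^2$ edges, separability changes the approximation exponent from $2/(N-1)$ to $2/N$, and separation rank trades one-for-one with sparsity until the unstructured rate is reached. Only third-order separable dictionaries benefit from a third derivative of the edge. It remains open whether expansions with large cancelling coefficients do better in odd orders, and whether incoherent dictionaries can attain the same rates.

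## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Write $h=h_l$ and $\epsilon=\epsilon_l$. On $Q$, the polynomial $g_l$ has bounded degree and bounded derivatives.

Suppose that $\epsilon\ge h^2$, which always holds for $N\ge4$. Take $R=Q$ and $m=1$, and let $\Psi$ be the affine Taylor approximation of $g_l-t_N$. Then $|E|\le Ch^2\le C\epsilon$, and an interval of length $Ch$ suffices.

It remains to treat $N=3$ with $h^3\le\epsilon<h^2$. Let $(A_0,B_0)$ be the gradient of $g_l$ at the center of $Q$. By symmetry, assume $|A_0|\le|B_0|$. Put
$$\theta=\min\{1,\max\{|A_0|,h\}\},\qquad n_0=\lceil1/\theta\rceil.$$
Cut the second side of $Q$ into $n_0$ equal parts, giving boxes $R$ of size $h\times h/n_0$.

Use coordinates $(u,v)$ centered in $R$, so that $|u|\le h$ and $|v|\le\theta h$. Let $z$ be $t_3$ minus the value of $g_l$ at the center of $R$. Then $g_l-t_3=q-z+O(h^3)$, where
$$q=\phi(u)+\chi(v)+\kappa uv,\qquad\phi=Au+A'u^2,\qquad\chi=Bv+B'v^2.$$
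All coefficients are bounded, and $|A-A_0|,|B-B_0|\le Ch$. Since $|A|\le C\theta$ and $h\le\theta$,
$$|\phi|+|\chi|+|\kappa uv|\le C\theta h.\tag{8}$$
Also $\epsilon\le\theta h$, so $I_R=\{|z|\le C\theta h\}$ has property 1. Property 2 follows from
$$n_0\big((h^2/n_0)\,C\theta h\big)^{1/2}\le Ch^{3/2}.$$

For property 3, let $K_0$ be a large constant. If $|A_0|\le K_0h$, then $|\kappa uv|\le CK_0h^3$, and we take $m=1$ and $\Psi=\phi+\chi-z$.

If $|A_0|>K_0h$, then $\theta\le|A_0|$ and $|A|,|B|\ge|A_0|/2$. Set
$$\omega=\frac{\kappa}{2AB},\qquad m=1-\omega(q+z),$$
$$\Psi=(\phi-\omega\phi^2)+(\chi-\omega\chi^2)-(z-\omega z^2).$$
By (8), $|m-1|\le C\theta h/A_0^2\le C/K_0$, with $C$ independent of $K_0$. This is at most $1/2$ for large $K_0$. Expanding gives
$$m(q-z)-\Psi=\kappa uv\Big[1-\Big(1+\frac{A'u}{A}\Big)\Big(1+\frac{B'v}{B}\Big)-\omega(2\phi+2\chi+\kappa uv)\Big].$$
The bracket is $O(h/|A_0|)$, while $|\kappa uv|\le C|A_0|h^2$. Hence the polynomial $E=m(g_l-t_3)-\Psi$ satisfies $|E|\le Ch^3\le C\epsilon$. ∎

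*Proof of Lemma 2.* Divide $P$ into $|P|h_l^{1-N}$ cubes of side $h_l$ and apply Lemma 1 to each. The boxes $W=R\times I_R$ have disjoint interiors and cover the support of $Z_{l,P}$.

Fix $W$, and let $v=(v_n(t_n))_n$ be the affine coordinates that map it onto $[0,1]^N$. The functions $m$, $E/\epsilon_l$ and $\rho$ are polynomials in $v$ of bounded degree and are bounded on $[0,1]^N$. Their coefficients are therefore bounded. In particular, $m\ge1/4$ on a fixed neighborhood of $[0,1]^N$. Fix a smooth cutoff $\zeta$ supported in that neighborhood and equal to $1$ on $[0,1]^N$. Define
$$F(\xi,v)=\zeta(v)\big[H(U)-H(U/2+\rho(v))\big],\qquad U=\frac{\xi+E(v)/\epsilon_l}{m(v)}.$$
This function is supported in a fixed bounded subset of $\mathbb R^{N+1}$, and its derivatives through order $N+2$ are bounded by $C$. Its Fourier transform thus has $L^1$ norm at most $C$.

By (3), $Z_{l,P}=F(\Psi/\epsilon_l,v)$ on $W\cap\Omega$. Since $\Psi$ is additive, Fourier inversion expresses $Z_{l,P}\mathbf 1_W$ as an integral, of total mass at most $C$, of functions
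$$\mathbf 1_{W\cap\Omega}(t)\cos\Big(\sum_n\vartheta_n(t_n)\Big).$$
By the addition formulas, each of these is a sum of $2^{N-1}$ rank-one functions of norm at most $|W|^{1/2}$. Hence $\|Z_{l,P}\mathbf 1_W\|_*\le C|W|^{1/2}$. Summing with property 2 gives
$$\|Z_{l,P}\|_*\le C|P|h_l^{1-N/2}\le C|P|\epsilon_l^{-a}.\qquad∎$$

*Proof of Lemma 3.* Let $r_0=\max\{1,r-1\}\ge r/2$. Fix a nonzero $Z$ and drop the subscripts on $\nu,L,W$.

The function $Z/\nu$ lies in the closed convex hull of $\mathcal U$. Multiplying by $\mathbf 1_W$ shows that elements supported in $W$ suffice. Choose a finite convex combination $Z'/\nu$ of these elements with $\|Z-Z'\|\le\nu/\sqrt{r_0L}$. Draw $r_0L$ independent samples according to its weights, and group them into sums $z_1,\dots,z_L$ of $r_0$ samples each. Then
$$\mathbb E\Big\|Z'-\frac{\nu}{r_0L}\sum_iz_i\Big\|^2\le\frac{\nu^2}{r_0L},\qquad \mathbb E\|z_i\|\le\frac{r_0\|Z'\|}{\nu}+\sqrt{r_0}.$$
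By Markov's inequality, some outcome satisfies both
$$\Big\|Z-\frac{\nu}{r_0L}\sum_iz_i\Big\|\le\frac{3\nu}{\sqrt{r_0L}},\qquad \frac{\nu}{r_0L}\sum_i\|z_i\|\le3\|Z\|+\frac{6\nu}{\sqrt{r_0}}.\tag{9}$$

List the sums obtained from all $Z\in\mathcal Z$ as $z_i=\sum_{k\le r_0}\bigotimes_nu^k_{n,i}$, with unit-norm factors. If $r=1$, take $d_{\mathbf j}=\bigotimes_nu^1_{n,j_n}$.

If $r\ge2$, list each sum twice, with labels $\varsigma_i=1$ and $\varsigma_i=-1$. Choose a unit function $u_0\in L^2[0,1]$ orthogonal to all the $u^k_{1,i}$, and take
$$d_{\mathbf j}=\sum_{k=1}^{r_0}\bigotimes_nu^k_{n,j_n}+\varsigma_{j_1}\sqrt{r_0}\,u_0^{\otimes N}.$$
This dictionary has separation rank at most $r$. Every atom satisfies $\|d_{\mathbf j}\|\ge\sqrt{r_0}$ and $\|d_{\mathbf j}\|_*\le r_0+\sqrt{r_0}$. Thus $\nu(\mathbf D)\le\sqrt{r-1}+1\le\sqrt{2r}$.

In either case, each $z_i$ is a diagonal atom or the average of two. Therefore $z_i=\mathbf{Dx}$ with $\|\mathbf x\|_0\le2$ and $\|\mathbf x\|_1\le\|z_i\|+\sqrt{r_0}$. Combining this with (9) proves the lemma. ∎

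*Proof of Lemma 4.* Let $\tau=\min\{1,c_2\}/C_2$. For every $\mathbf x$, we have $\tau\langle\mathbf{Dx},w\rangle\le\lambda\|\mathbf x\|_1$ and
$$\tfrac12\|y-\mathbf{Dx}\|^2\ge\tau\langle y-\mathbf{Dx},w\rangle-\tfrac12\tau^2\|w\|^2.$$
Hence $f_y(\mathbf D)\ge\tau c_2\epsilon-\tau^2C_2\epsilon/2\ge\tau c_2\epsilon/2$. ∎

*Proof of Lemma 5.* Plancherel's theorem gives, for $F,G\in L^2(\mathbb R^k)$,
$$\Big|\iint e^{i\tau u\cdot v}F(u)G(v)\,du\,dv\Big|\le(2\pi/|\tau|)^{k/2}\|F\|\|G\|.\tag{10}$$

*Even $N$.* The integral factors, and (10) gives
$$|S(\tau)|^2\le(2\pi/\tau)^{(N-2)/2}|\hat f_{N-1}(\tau)|^2.$$
Integrating over $[K,2K]$ proves the claim.

*Odd $N\ge5$.* First let $N=5$. Integrating out $t_1$ and $t_2$ gives
$$S(\tau)=\iint e^{i\tau uv}F_\tau(u)G_\tau(v)\,du\,dv,$$
where $F_\tau(u)=\hat f_1(\tau(1+u))f_3(u)$ and $G_\tau(v)=\hat f_2(\tau(1+v))f_4(v)$. By Cauchy–Schwarz and Plancherel,
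$$\|F_\tau\|_{L^1}\le(2\pi/\tau)^{1/2},\qquad \int_{\mathbb R}\|F_\tau\|^2d\tau=2\pi\int_0^1\frac{f_3(u)^2}{1+u}\,du\le2\pi.$$
The same bounds hold for $G_\tau$. We thus have two estimates,
$$|S(\tau)|\le2\pi/\tau,\qquad |S(\tau)|\le(2\pi/\tau)^{1/2}\|F_\tau\|\|G_\tau\|.$$
Multiplying them and integrating gives $\int_K^{2K}|S|^2\le CK^{-3/2}$. For larger odd $N$, each of the $(N-5)/2$ further pairs of variables contributes a factor of at most $2\pi/K$ to $|S|^2$.

*The case $N=3$.* Put $f(x)=f_1(x-1)$, supported in $[1,2]$, and $F(u)=\sqrt K\hat f_2(Ku)\mathbf 1_{[1,4]}(u)$. Then $\|F\|^2\le2\pi$. Substituting $\tau=K\xi$ and enlarging the range of $\xi$ gives
$$\int_K^{2K}|S|^2d\tau\le\int_0^\infty\Big|\int e^{iK\xi x^2}f(x)F(\xi x)\,dx\Big|^2d\xi.$$
Expand the square using variables $x,x'$, and substitute $x'=\varrho x$ and $\xi=u/x$. The Jacobian is $1$, so the right side equals
$$\int_{1/2}^2\iint e^{iK(1-\varrho^2)ux}A_\varrho(x)B_\varrho(u)\,dx\,du\,d\varrho,$$
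where $A_\varrho(x)=f(x)f(\varrho x)$ and $B_\varrho(u)=F(u)\overline{F(\varrho u)}$.

The $L^1$ norms of $A_\varrho$ and $B_\varrho$ are bounded by $C$. Hence the range $|\varrho-1|\le K^{-1/3}$ contributes at most $CK^{-1/3}$. On the remaining range, (10) bounds the inner integral by $CK^{-1/3}\|A_\varrho\|\|B_\varrho\|$. Integrating first in $\varrho$ shows that $\int\|A_\varrho\|^2d\varrho\le C$ and $\int\|B_\varrho\|^2d\varrho\le C$. By Cauchy–Schwarz, this range also contributes at most $CK^{-1/3}$. ∎

*Proof of Lemma 6.* Integration in $t_N$ gives the norm identity and
$$\langle y^*,w_\epsilon\rangle=\epsilon\int\big(1-\Theta(g^*(t')/\epsilon)\big)dt'.$$
Since $g^*\ge1/4$, this is at least $\epsilon/2$ for small $\epsilon$.

For unit-norm $f_1,\dots,f_N$, Fourier inversion gives
$$\Big\langle w_\epsilon,\bigotimes_nf_n\Big\rangle=\frac{\epsilon}{2\pi}\int\overline{\hat\psi(\epsilon\tau)\hat f_N(\tau)}\,e^{i\tau/2}S(\eta\tau)\,d\tau.$$
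The integrand vanishes unless $1/\epsilon\le|\tau|\le2/\epsilon$, and $|S|$ is even. Cauchy–Schwarz and Lemma 5 with $K=\eta/\epsilon$ give the spectral norm bound.

Now let $N$ be even. Take unit-norm functions $F(t_1,t_3,\dots,t_{N-1})$ and $G(t_2,t_4,\dots,t_N)$, and let $\hat F,\hat G$ be their Fourier transforms in the last variable. The same inversion formula and (10), with $k=(N-2)/2$, give
$$|\langle w_\epsilon,F\otimes G\rangle|\le C\epsilon\int_{|\tau|\ge1/\epsilon}|\tau|^{-(N-2)/4}\|\hat F(\cdot,\eta\tau)\|\|\hat G(\cdot,\tau)\|\,d\tau\le C\epsilon^{1+a_*}.\qquad∎$$

*Proof of Lemma 7.* Both bounds are unchanged when $\sigma$ is replaced by $-\sigma$. We can therefore arrange that $\langle y^\flat,w^\sigma\rangle\ge0$, and (7) then gives the required correlation. Choose the signs independently and uniformly.

(a) The $w_{\mathbf i}$ are orthogonal with squared norm $2\epsilon M^{1-N}$. Thus $\sum_{\mathbf i}\langle v,w_{\mathbf i}\rangle^2\le2\epsilon M^{1-N}$ for every $v\in\mathcal V$. Hoeffding's inequality and a union bound prove the claim.

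(b) For vectors $v_n$ indexed by $\{0,\dots,NM-1\}$, consider
$$\Lambda(v_1,\dots,v_N)=\sum_{\mathbf i}\sigma_{\mathbf i}\,v_N(i_1+\dots+i_{N-1})\prod_{n<N}v_n(i_n).$$
First suppose that $v_n$ has entries in $\{0,\pm1\}$ and support size $k_n\ge1$. Put $k=\max_nk_n$. Any $N-1$ of the $N$ arguments determine $\mathbf i$, so at most $\prod_nk_n/k$ terms are nonzero. By Hoeffding's inequality,
$$\mathbb P\Big(|\Lambda|>\theta\prod_n\sqrt{k_n}\Big)\le2e^{-\theta^2k/2}.$$
There are at most $(2NM+1)^{Nk}$ such tuples for each $k$. With $\theta=C\sqrt{\log M}$, some $\sigma$ therefore avoids all these events.

Now let $v$ be arbitrary, with sorted magnitudes $v^*_1\ge v^*_2\ge\cdots$, extended by zero. It is a combination of $\{0,\pm1\}$ vectors of support sizes $k$ with weights $v^*_k-v^*_{k+1}$. Moreover,
$$\sum_k(v^*_k-v^*_{k+1})\sqrt k=\sum_kv^*_k(\sqrt k-\sqrt{k-1})\le C\sqrt{\log M}\,\|v\|_2.$$
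By multilinearity,
$$|\Lambda(v_1,\dots,v_N)|\le\Gamma\prod_n\|v_n\|_2,\qquad\Gamma=C(\log M)^{(N+1)/2}.\tag{11}$$

Finally, take unit-norm $f_1,\dots,f_N$. Then
$$\Big\langle w^\sigma,\bigotimes_nf_n\Big\rangle=\sum_{\mathbf i}\sigma_{\mathbf i}\int_{Q_{\mathbf i}}F\Big(\sum_{n<N}t_n\Big)\prod_{n<N}f_n(t_n)\,dt',$$
where $F(u)=\int_{-\epsilon}^{\epsilon}f_N(\tfrac12+\eta u+z)\,dz$ satisfies $\|F\|\le C\epsilon$.

For $n<N$, define $A_n(u)^2=\sum_{k\in\mathbb Z}f_n((k+u)/M)^2$, and define $A_N$ in the same way from $F$. These functions are $1$-periodic. They satisfy $\int_0^1A_n^2=M$ for $n<N$ and $\int_0^1A_N^2=M\|F\|^2$. Substitute $t'=(\mathbf i+u)/M$ and apply (11) for each $u$. By Cauchy–Schwarz, the absolute value of the inner product is at most
$$\Gamma M^{1-N}\int_{[0,1]^{N-1}}A_N\Big(\sum_{n<N}u_n\Big)\prod_{n<N}A_n(u_n)\,du\le\Gamma M^{1-N/2}\|F\|.\qquad∎$$
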